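\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{epigraph}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\x}{\otimes}
\newcommand{\ct}{^{\dagger}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
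\newcommand{\U}{\mathrm{U}}
\newcommand{\Sp}{\mathrm{S}_p}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dfc}{def}

\title{The stable range of unitary-equivariant optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Grinko and Ozols solved a linear program for quantum majority vote on three
qudits and found that its value, $8/9$, does not depend on the local dimension
$d$. We ask when such independence occurs, and from which dimension on.
Consider any task in which $q$ out of $p$ qudits, prepared in an unknown basis,
must be selected and put in order. We show that for
$d \geq \max\{q(p-q)+1,\, p+q-1\}$ the optimal fidelity is exactly independent
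of $d$, and is attained by a circuit that touches the qudits only through
controlled swaps. The threshold is sharp whenever $q \leq p-2$. Optimal values
can thus keep changing up to $d \approx p^2/4$, although the underlying algebra
of partially transposed permutations has stabilized at $d = p+q$. Among all
tasks whose answers consist of input symbols, we characterize those whose value
is eventually constant and find the rate of decay for the rest. As an
application, quantum majority vote over a large alphabet has fidelity
$2/p + \Theta(p^{-3/2})$, and $8/9$ is one value of an average over the
Plancherel measure.
\end{abstract}

\maketitle

\tableofcontents

\setlength{\epigraphwidth}{6.5cm}
\epigraph{Entities must not be multiplied beyond necessity.}{\textit{Attributed to William of Ockham}}

\section{Introduction}\label{sec:intro}

A classical program that compares and rearranges symbols does not care how large
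the alphabet is. For quantum data the situation is less clear. Two unknown
states can be compared by a swap test with the same success in any dimension,
but cloning or estimating an unknown state gets harder as the dimension grows.
An optimal algorithm is free to use operations of the second kind, even if the
task never asks for a copy.

\subsection{Computing in an unknown basis}

In the model of \cite{Majority} one receives $U^{\x p}\ket{x}$, where
$x \in [d]^p$ and $U \in \U(d)$ are unknown, and has to return
$U^{\x q}\ket{y}$ for a valid answer $y \in [d]^q$. For example, in quantum
majority vote $q = 1$ and $y$ must be a most frequent letter of $x$. Averaging
over $U$ shows that unitary-equivariant channels suffice. The best worst-case
fidelity $F_d$ is therefore the value of a semidefinite program over the algebra
$\mathcal{A}^d_{p,q}$ of partially transposed permutations.

\subsection{Dependence on the local dimension}

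Grinko and Ozols \cite{GO} showed that, under additional symmetry, such programs
become linear programs whose size does not grow with $d$. This rests on the
stability of the algebra: the walled Brauer algebra $\mathcal{B}^d_{p,q}$ is
semisimple for $d \geq p+q-1$ \cite{CDDM}, and it is isomorphic to
$\mathcal{A}^d_{p,q}$ for $d \geq p+q$.

The coefficients of the program still depend on $d$, and one would expect the
same of its value. Yet for majority vote on three qudits, \cite{GO} obtains
$F_d = 8/9$ in every dimension. This raises two questions:
\begin{enumerate}
  \item \textit{For which tasks is the optimal fidelity eventually independent of $d$?}
  \item \textit{Does it stabilize as soon as the algebra does?}
\end{enumerate}

\subsection{Earlier work}

Symmetric equivariant Boolean functions were treated for $d=2$ in
\cite{Majority}, which proposes larger alphabets and several outputs for further
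study. The reduction of \cite{GO} was extended to semidefinite programs in
\cite{GBO}, and circuits for the mixed Schur transform were given in
\cite{GBO,Nguyen}. Man\v{c}inska and Theil \cite{MT} classified the extremal
channels with both unitary and permutational symmetry. They also point out that
known implementations with cost polylogarithmic in $d$ may not extend to
channels that need the dual Clebsch--Gordan transform, such as cloners. These
works describe the feasible set for a given $d$.

The closest optimality results concern purity amplification, where the input is
$\rho^{\x p}$. For depolarized states and one output, the optimal protocol of
\cite{QPA} uses the qudits only through controlled permutations. For several
outputs, \cite{LTHC} proves optimality asymptotically, in sectors with large row
gaps, and for the one-site fidelity of depolarized states. Bounds that are
uniform in $d$ appear in \cite{LTHC,SSW}. We are not aware of an earlier result
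on exact stabilization for a general class of tasks, or on the dimension at which
it happens.

\subsection{Summary of our main result}

Call $y$ a \emph{selection} from $x$ if no letter occurs more often in $y$ than
in $x$. A \emph{selection task} is one in which every valid answer is a
selection. Examples include majority vote, finding the odd one out, removing
duplicates, and sorting letters by frequency. We assume no symmetry under
permutations of the inputs or outputs.

A \emph{routing channel} applies Kraus operators that are linear combinations of
permutations and then discards $p-q$ qudits. It makes sense in all dimensions at
once. Let $F_\infty$ be the best fidelity of such a channel.

\begin{theorem*}[Informal]
Let $1 \leq q \leq p$ and $d \geq p+q-1$. Then $F_d = F_\infty$ for every
$p \to q$ selection task if and only if
\[
  d > q(p-q).
\]
In this range, every unitary-equivariant channel is dominated by one routing
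channel, simultaneously on all inputs and all selections.
\end{theorem*}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:sharp}. They
answer the second question in the negative. For example, if $(p,q) = (20,10)$
then the algebra stabilizes at $d = 30$, but the optimal fidelities stabilize
only at $d = 101$. From there on, all blocks $(\lambda^l,\lambda^r)$ of the Choi
matrix with $\lambda^r \neq \varnothing$ can be set to zero, and the dual
Clebsch--Gordan transform is never needed.

Theorem~\ref{thm:dichotomy} answers the first question for all tasks whose
answers are built from letters of the input. If the worst input forces $k$ extra
copies to be made, then $F_d = \Theta(d^{-k})$, and $F_d$ is eventually constant
exactly when $k = 0$.

\subsection{Intuition}

Suppose that one letter occurs exactly $q$ times and that we must output all its
copies. If the input is found in the symmetric subspace, permutations are
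useless, and a routing channel can only keep $q$ qudits at random. Keeping $q-1$
qudits instead is $p-q+1$ times as likely to give only correct ones. The missing
qudit can then be supplied by an optimal cloner, with fidelity $q/(d+q-1)$. This
pays off precisely when $q(p-q+1) > d+q-1$, that is, when $d \leq q(p-q)$.

The difficulty is to show that nothing else helps in larger dimensions. A
general channel can clone many qudits at once and interfere the different ways
of doing so. We avoid analyzing the blocks of $\mathcal{A}^d_{p,q}$ altogether.
Instead, we run the channel on inputs whose letters are all distinct, where any
attempt at cloning shows up as a repeated or foreign letter in the output. We
replace such letters by unused input letters, chosen at random. The resulting
measurement defines a routing channel. We compare it with the original channel
one letter at a time, and each step involves only maps between two symmetric
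subspaces.

\subsection{Open problems}

\begin{enumerate}
  \item For $q \in \{p-1,p\}$ and $q \geq 2$, we do not know whether our
  threshold $p+q-1$ is optimal. Can it be lowered to $p$?
  \item The advantage of cloning in Theorem~\ref{thm:sharp} is typically
  exponentially small in $p$. Up to which dimension can it be a constant?
  \item We determine the second-order term for majority vote only up to a factor
  of four. Is the upper bound in Corollary~\ref{cor:majority} attained for
  every $p$?
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} introduces tasks, routing channels, and equivariant maps
between symmetric subspaces. Section~\ref{sec:repair} converts an equivariant
channel into a routing channel. Section~\ref{sec:main} proves our main result and
its sharpness. Section~\ref{sec:general} treats tasks whose answers may require
cloning, and Section~\ref{sec:applications} returns to majority vote. Two
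technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $[n] \defeq \{1,\dotsc,n\}$. We write
$\fall{a}{m} \defeq a(a-1)\dotsm(a-m+1)$ and
$\rise{a}{m} \defeq a(a+1)\dotsm(a+m-1)$. The action of the group algebra
$\C\Sp$ on $(\C^d)^{\x p}$ by permuting tensor factors is denoted by $\psi$. If
$\Phi$ is a channel and $\ket{v}$ is a unit vector, we abbreviate
$\Phi(\proj{v})$ to $\Phi(v)$.

\subsection{Tasks}

A $p \to q$ channel $\Phi$ on qudits of dimension $d$ is
\emph{unitary-equivariant} if
$\Phi(U^{\x p} \rho\, U^{\dagger\x p}) = U^{\x q}\Phi(\rho)\,U^{\dagger\x q}$ for
all $U \in \U(d)$ and all states $\rho$. Its \emph{transition probabilities} are
\[
  T_\Phi(y|x) \defeq \bra{y}\Phi(x)\ket{y}, \qquad x \in [d]^p,\ y \in [d]^q.
\]
They do not change when the letters of $x$ and $y$ are renamed simultaneously.
Whenever $x$ and $y$ are given, $\mu_a$ and $\nu_a$ denote the number of
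occurrences of the letter $a$ in $x$ and in $y$, respectively. The
\emph{deficiency} of the pair is
$\dfc(x,y) \defeq \sum_a \max\{0, \nu_a - \mu_a\}$. Thus $y$ is a selection from
$x$ if and only if $\dfc(x,y) = 0$.

\begin{definition}\label{def:task}
A \emph{task} is a non-empty relation $f \subseteq \N^p \times \N^q$ that is
invariant under permutations of the alphabet $\N$, and such that every letter of
$y$ occurs in $x$ whenever $(x,y) \in f$. We let
$f(x) \defeq \{y : (x,y) \in f\}$ and call $x$ an \emph{input} if $f(x)$ is
non-empty. We call $f$ a \emph{selection task} if $\dfc(x,y) = 0$ for all
$(x,y) \in f$.
\end{definition}

Provided $[d]^p$ contains an input, the optimal fidelity in dimension $d$ is
\begin{equation}\label{eq:Fd}
  F_d(f) \defeq \max_\Phi\ \min_{\text{inputs } x \in [d]^p}\ \sum_{y \in f(x)} T_\Phi(y|x),
\end{equation}
where $\Phi$ ranges over unitary-equivariant channels. This is the value of the
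program considered in \cite{GO} for majority vote and related functions.

\subsection{Routing channels}

\begin{definition}
Let $q \leq p$, and let $b_1, b_2, \dotsc \in \C\Sp$ be finitely many elements
with $\sum_k b_k^* b_k = 1$. The associated \emph{routing channel} is
\[
  \Psi(\rho) \defeq \Tr_{q+1,\dotsc,p} \sum_k \psi(b_k)\, \rho\, \psi(b_k)\ct.
\]
\end{definition}

Write $b_k = \sum_\pi \beta_k(\pi)\pi$ and
$Y_{\pi,\pi'} \defeq \sum_k \beta_k(\pi)\overline{\beta_k(\pi')}$. The matrices
that arise in this way form the compact set defined by $Y \succeq 0$ and
$\sum_\pi Y_{\pi g,\pi} = \delta_{g,\id}$ for all $g \in \Sp$. Moreover,
$T_\Psi(y|x)$ is the sum of $Y_{\pi,\pi'}$ over all pairs such that $\pi x$ and
$\pi' x$ are the same word and this word begins with $y$. Hence
\[
  F_\infty(f) \defeq \max_{\text{routing } \Psi}\ \min_{\text{inputs } x}\ \sum_{y \in f(x)} T_\Psi(y|x)
\]
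is the value of a semidefinite program in which $d$ does not appear. Routing
channels are unitary-equivariant, so $F_d(f) \geq F_\infty(f)$ for every $d$.

\begin{remark}
For each $k$, vectorizing the Kraus operators $(I \x \bra{t})\psi(b_k)$, with
$t \in [d]^{p-q}$, gives an intertwiner from $(\C^d)^{\x(p-q)}$ to the mixed
tensor space. The Choi matrix of $\Psi$ therefore vanishes on every block
$(\lambda^l,\lambda^r)$ of $\mathcal{A}^d_{p,q}$ with $\lambda^r \neq \varnothing$.
\end{remark}

\begin{remark}
Routing channels can be implemented by generalized phase estimation
\cite[Section~8.1]{Harrow}, as is done for purity amplification in \cite{QPA}.
Prepare an ancilla in the uniform superposition over $\Sp$ and apply
$C \defeq \sum_g \psi(g^{-1}) \x \proj{g}$. The resulting isometry intertwines
$\psi(b)$ with left multiplication by $b$ on the ancilla. Now apply the Kraus
operators $b_k$ to the ancilla, apply $C\ct$, and discard $p-q$ qudits. The
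qudits take part only in controlled swaps, and the rest of the circuit does not
depend on $d$.
\end{remark}

\subsection{Equivariant maps between symmetric subspaces}

Let $\Theta$ be a $\U(D)$-equivariant completely positive map from operators on
$\Sym^\mu(\C^D)$ to operators on $\Sym^\nu(\C^D)$. We probe it with two inputs.
The first consists of equal letters and gives the number
\[
  s(\Theta) \defeq \bra{1^\nu}\Theta(1^\mu)\ket{1^\nu}.
\]
The second, available when $D \geq \mu$, is the normalized symmetrization
$\ket{\sigma}$ of $\ket{1,2,\dotsc,\mu}$. For a word $u \in [D]^\nu$, its
\emph{number of holes} $h(u)$ is $\nu$ minus the number of distinct letters of
$[\mu]$ that occur in $u$. For a function $g$ on $\{0,\dotsc,\nu\}$ we put
\[
  \E_\Theta[g(h)] \defeq \sum_{u \in [D]^\nu} g(h(u))\, \bra{u}\Theta(\sigma)\ket{u}.
\]
Both $s(\Theta)$ and $\E_\Theta$ are linear in $\Theta$.

\begin{lemma}\label{lem:sym}
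Every such $\Theta$ is a non-negative combination of equivariant channels
$\Theta_m$, where $\max\{0,\nu-\mu\} \leq m \leq \nu$ (for $D = 1$ only the
smallest $m$ occurs). Likewise, a completely positive map between tensor products
of symmetric subspaces that is equivariant for $\prod_a \U(D_a)$ is a
non-negative combination of the channels $\bigotimes_a \Theta_{m_a}$. Moreover:
\begin{enumerate}
  \item[(a)] $s(\Theta_m) = \fall{\nu}{m} / \rise{(D+\mu)}{m}$.
  \item[(b)] If $D \geq \mu$, measuring $\Theta_m(\sigma)$ in the standard basis
  gives a word with at most $m$ holes.
  \item[(c)] Let $1 \leq \nu \leq \mu \leq D$, $D \geq 2$ and
  $\Delta \defeq \mu-\nu$. Measuring $\Theta_1(\sigma)$ gives a word without
  holes with probability
  \[
    P_0 = \frac{(\Delta+1)(D-\nu+\Delta)}{(D-1)(D+\mu)}.
  \]
\end{enumerate}
\end{lemma}

The decomposition is the classical one into complex spherical harmonics
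\cite[Chapter~12]{Rudin}, and (a) is a form of the eigenvalue formula for the
Berezin transform \cite{Berezin}. See Appendix~\ref{apx:sym} for a proof.

\section{From equivariant channels to routing channels}\label{sec:repair}

In this section $q \leq p \leq d$. The construction below is inspired by the
Schur functor \cite[Chapter~6]{Green}, which recovers a polynomial representation
of degree $p$ from its weight space $(1^p)$.

Let $\Inj \subseteq [p]^q$ be the set of words with distinct letters. The group
$\Sp$ acts on words over $[d]$ by renaming the letters $1,\dotsc,p$. A
\emph{repair rule} is a family of probability distributions $\kappa(\,\cdot\,|w)$
on $\Inj$, one for each $w \in [d]^q$, such that $\kappa(gz|gw) = \kappa(z|w)$
for all $g \in \Sp$.

Suppose that the letters occurring in $x$ are $1,\dotsc,\ell$. We \emph{split}
them by fixing a partition
\[
  [p] = A_1 \sqcup \dotsb \sqcup A_\ell, \qquad |A_a| = \mu_a, \qquad a \in A_a.
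\]
Let $\phi \colon [p] \to [\ell]$ send $A_a$ to $a$, and apply it to words
letterwise. Let $\ket{\sigma_a}$ be the normalized symmetrization of the letters
of $A_a$, placed on the positions where $x$ equals $a$. Finally, let
$\ket{\tilde{x}} \defeq \bigotimes_a \ket{\sigma_a}$.

\begin{proposition}\label{prop:repair}
For every unitary-equivariant $p \to q$ channel $\Phi$ and every repair rule
$\kappa$, there is a routing channel $\Psi$ such that, for all $x$ split as above
and all $y$,
\begin{equation}\label{eq:repair}
  T_\Psi(y|x) = \sum_{w \in [d]^q} \bra{w}\Phi(\tilde{x})\ket{w}
  \sum_{z \in \Inj \colon \phi(z) = y} \kappa(z|w).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal{H}$ be the span of the vectors
$\ket{g} \defeq \ket{g(1),\dotsc,g(p)}$, $g \in \Sp$. Under $\psi$ it is a copy
of the regular representation. Renaming letters by $g$ gives an operator $Q_g$ on
$\mathcal{H}$ that commutes with $\psi$. For $z \in \Inj$, let $M_z$ be the
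compression to $\mathcal{H}$ of
\[
  \sum_w \kappa(z|w)\, \Phi^*(\proj{w}).
\]
Then $M_z \succeq 0$ and $\sum_z M_z = I$. The equivariance of $\Phi$ and $\kappa$
gives $Q_g M_z Q_g\ct = M_{gz}$.

Let $z_0 \defeq (1,\dotsc,q)$ and write $M_{z_0} = (p-q)! \sum_k \proj{v_k}$. There
are unique $b_k \in \C\Sp$ with $\psi(b_k)\ct\ket{\id} = \ket{v_k}$, and they
satisfy $\psi(b_k)\ct\ket{g} = Q_g\ket{v_k}$. On $\mathcal{H}$ we have
$\proj{z} \x I = \sum_{g \colon gz_0 = z} \proj{g}$, a sum of $(p-q)!$ terms.
Hence, on $\mathcal{H}$,
\begin{equation}\label{eq:Mz}
  \sum_k \psi(b_k)\ct \bigl(\proj{z} \x I\bigr) \psi(b_k)
  = \frac{1}{(p-q)!} \sum_{g \colon gz_0 = z} Q_g M_{z_0} Q_g\ct = M_z.
\end{equation}
Summing over $z$ shows that $\sum_k b_k^* b_k = 1$, since the regular
representation is faithful. Let $\Psi$ be the associated routing channel.

For each rearrangement $x'$ of $x$, let $K\ket{x'}$ be the normalized sum of all
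$\ket{g}$ with $\phi(g(i)) = x'_i$ for every $i$. This defines an isometry $K$ from
the span of these rearrangements into $\mathcal{H}$. It commutes with $\psi$,
sends $\ket{x}$ to $\ket{\tilde{x}}$, and satisfies
\[
  K \bigl(\proj{y} \x I\bigr) = \sum_{z \in \Inj \colon \phi(z) = y} \bigl(\proj{z} \x I\bigr) K.
\]
Together with \eqref{eq:Mz}, this gives
$T_\Psi(y|x) = \sum_{z \colon \phi(z) = y} \bra{\tilde{x}} M_z \ket{\tilde{x}}$,
which is \eqref{eq:repair}.
\end{proof}

\section{The stable range of selection tasks}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $1 \leq q \leq p$ and
\begin{equation}\label{eq:range}
  d \geq \max\{q(p-q)+1,\ p+q-1\}.
\end{equation}
For every unitary-equivariant $p \to q$ channel $\Phi$ in dimension $d$ there is
a routing channel $\Psi$ such that
\[
  T_\Psi(y|x) \geq T_\Phi(y|x)
\]
for all $x \in [d]^p$ and all selections $y$ from $x$. In particular,
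$F_d(f) = F_\infty(f)$ for every $p \to q$ selection task $f$.
\end{theorem}

Throughout the proof we use the notation
\[
  r \defeq p-q, \qquad R \defeq \max\{r,2\}, \qquad N \defeq d-p,
  \qquad Z \defeq \{p+1,\dotsc,d\}.
\]
Since $p + (r-1)(q-1) = qr+1$, condition \eqref{eq:range} is equivalent to
\begin{equation}\label{eq:N}
  N \geq (R-1)(q-1).
\end{equation}

\subsection{A single letter}

We first compare the two ways of probing a map between symmetric subspaces.

\begin{lemma}\label{lem:one}
Let $1 \leq \nu \leq \mu$ and $\delta > 0$, and let $D = \mu + e$ with
$e \geq \delta(\nu-1)$. Let $g \geq 0$ be a non-increasing function on
$\{0,\dotsc,\nu\}$ with $g(0) \geq (\delta+2)\,g(1)$. Put
\[
  L_1 \defeq e+2\nu+\delta, \qquad L_m \defeq \rise{(e+2\nu)}{m} \quad (m \neq 1).
\]
Then every equivariant completely positive map $\Theta$ from $\Sym^\mu(\C^D)$ to
$\Sym^\nu(\C^D)$ satisfies
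\[
  \E_\Theta[g(h)] \geq s(\Theta) \min_{0 \leq m \leq \nu} \frac{g(m)\, L_m}{\fall{\nu}{m}}.
\]
\end{lemma}

\begin{proof}
By linearity it suffices to consider $\Theta = \Theta_m$. Note that
$D+\mu \geq e+2\nu$. For $m \neq 1$, Lemma~\ref{lem:sym}(a,b) gives
\[
  \E_{\Theta_m}[g(h)] \geq g(m)
  = s(\Theta_m)\, \frac{g(m)\,\rise{(D+\mu)}{m}}{\fall{\nu}{m}}
  \geq s(\Theta_m)\, \frac{g(m) L_m}{\fall{\nu}{m}}.
\]
If $m = 1$ occurs, then $D \geq 2$, and Lemma~\ref{lem:sym}(c) gives
\[
  (D+\mu) P_0 = \frac{(\Delta+1)(e+2\Delta)}{e+\Delta+\nu-1}
  \geq \frac{e+\Delta}{e+\Delta+\nu-1} \geq \frac{\delta}{\delta+1}.
\]
Therefore
\[
  \E_{\Theta_1}[g(h)] \geq g(1)\bigl(1 + (\delta+1)P_0\bigr)
  \geq g(1)\, \frac{D+\mu+\delta}{D+\mu}
  \geq s(\Theta_1)\, \frac{g(1) L_1}{\nu}. \qedhere
\]
\end{proof}

\subsection{Combining several letters}

Each hole makes later holes harder to fill, and it may use up a letter of $Z$.
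The next inequality shows that \eqref{eq:N} leaves room for both effects.

\begin{lemma}\label{lem:comb}
Let $0 \leq \nu_1 \leq \dotsb \leq \nu_\ell$ be integers with sum $q$, and let
$0 \leq m_a \leq \nu_a$ be integers with sum $h$. Put
$H_a \defeq m_1 + \dotsb + m_{a-1}$. Then
\[
  \rise{(R+1)}{h} \prod_{a=1}^{\ell} \binom{\nu_a}{m_a}
  \leq \prod_{a=1}^{\ell} \fall{(q - H_a + R\nu_a)}{m_a}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{apx:comb}.
\end{proof}

We use it to construct weights that keep track of the number of holes.

\begin{proposition}\label{prop:weights}
Assume \eqref{eq:N}. Let $0 \leq \nu_1 \leq \dotsb \leq \nu_\ell$ have sum $q$, let
$\mu_a \geq \max\{\nu_a,1\}$, and put $n_a \defeq \nu_1 + \dotsb + \nu_a$. There are
positive functions $W_a$ on $\{0,\dotsc,n_a\}$, for $0 \leq a \leq \ell$, with
\[
  W_0(0) \geq 1, \qquad W_\ell(H) = \frac{1}{\rise{(R+1)}{H}},
\]
that have the following property. If $a \in [\ell]$, $0 \leq H \leq n_{a-1}$ and
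$D = \mu_a + N - H$, then every equivariant completely positive map $\Theta$ from
$\Sym^{\mu_a}(\C^D)$ to $\Sym^{\nu_a}(\C^D)$ satisfies
\begin{equation}\label{eq:step}
  W_{a-1}(H)\, s(\Theta) \leq \E_\Theta\bigl[h!\, W_a(H+h)\bigr].
\end{equation}
\end{proposition}

\begin{proof}
If $\nu_a = 0$ then $\Theta$ is a multiple of the trace, and \eqref{eq:step} holds
as long as $W_{a-1} = W_a$. This will be so in both cases below. For
$\nu_a \geq 1$ we apply Lemma~\ref{lem:one} with $e = N-H$ and
$g(h) = h!\,W_a(H+h)$. Once its hypotheses are checked, it suffices to show that
\begin{equation}\label{eq:need}
  W_{a-1}(H) \leq W_a(H+m)\, L_m \Big/ \binom{\nu_a}{m}, \qquad 0 \leq m \leq \nu_a.
\end{equation}

\emph{Case 1: $\nu_\ell \leq q-1$.} Starting from $W_\ell$, define
\[
  W_{a-1}(H) \defeq \min_{0 \leq m \leq \nu_a}
  W_a(H+m)\, \fall{(q-H+R\nu_a)}{m} \Big/ \binom{\nu_a}{m}.
\]
Unrolling the recursion and applying Lemma~\ref{lem:comb} gives $W_0(0) \geq 1$.
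The falling factorial is positive and non-increasing in $H$. By downward
induction on $a$, it follows that
\[
  W_a(H+1) \leq \frac{W_a(H)}{R+1+H}, \qquad 0 \leq H < n_a.
\]
Hence $g$ is non-increasing and $g(0) \geq 3g(1)$. Also
$e \geq q-1-n_{a-1} \geq \nu_a-1$, so Lemma~\ref{lem:one} applies with
$\delta = 1$. By \eqref{eq:N} and $\nu_a \leq q-1$,
\[
  e + 2\nu_a + 1 \geq q - H + (R-2)(q-1) + 2\nu_a \geq q - H + R\nu_a.
\]
For every $m$ we have $L_m \geq \fall{(e+2\nu_a+1)}{m}$, and \eqref{eq:need}
follows.

\emph{Case 2: $\nu_\ell = q$.} Here $n_a = 0$ for $a < \ell$, and we put
$W_a(0) \defeq 1$ for these $a$. It remains to treat $a = \ell$ and $H = 0$. The
function $g(h) = h!/\rise{(R+1)}{h}$ is non-increasing and $g(0) = (R+1)g(1)$. By
\eqref{eq:N}, Lemma~\ref{lem:one} applies with $\delta = R-1$. Condition
\eqref{eq:need} becomes
\[
  L_m \geq \rise{(R+1)}{m} \binom{q}{m} = \prod_{j=1}^m (R+j)\, \frac{q-m+j}{j}.
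\]
For $m = 0$ this is trivial. For $m = 1$ we have
$L_1 = N + 2q + R - 1 \geq (R+1)q$, as required. For $m \geq 2$ we have
$(q-m+j)/j \leq q-1$, so each factor on the right is at most
$q + R(q-1) \leq N+2q$. The product is thus at most $\rise{(N+2q)}{m} = L_m$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the following repair rule. Given $w \in [d]^q$, keep the first
occurrence of each letter of $[p]$. Fill all other positions with distinct
letters of $[p]$ that do not occur in $w$, uniformly at random. Let $\Psi$ be the
routing channel that Proposition~\ref{prop:repair} associates with $\Phi$ and
this rule.

Fix $x$ and a selection $y$ from $x$. Rename the letters of $x$ as
$1,\dotsc,\ell$ in such a way that $\nu_1 \leq \dotsb \leq \nu_\ell$, and split
them as in Section~\ref{sec:repair}. Let $B_a \defeq \{i : y_i = a\}$.

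\emph{Step 1: interpolating between $x$ and $\tilde{x}$.} For
$0 \leq a \leq \ell$, let
\[
  \ket{x^{(a)}} \defeq \bigotimes_{b \leq a} \ket{\sigma_b} \x \bigotimes_{b > a} \ket{b}^{\x\mu_b},
\]
where the $b$-th factor occupies the positions at which $x$ equals $b$. Let
$\Omega_a$ be the set of words $w \in [d]^q$ such that, for $i \in B_b$, we have
$w_i \in A_b \cup Z$ if $b \leq a$ and $w_i = b$ if $b > a$. For $w \in \Omega_a$
and $b \leq a$, let $h_b$ be $\nu_b$ minus the number of distinct letters of $A_b$
in $w$. With the weights of Proposition~\ref{prop:weights}, define
\[
  \Sigma_a \defeq \sum_{w \in \Omega_a} \bra{w}\Phi(x^{(a)})\ket{w}\;
  h_1! \dotsm h_a!\; W_a(h_1 + \dotsb + h_a).
\]
Since $x^{(0)} = x$ and $\Omega_0 = \{y\}$, we have $\Sigma_0 \geq T_\Phi(y|x)$.

\emph{Step 2: $\Sigma_\ell \leq T_\Psi(y|x)$.} Let $w \in \Omega_\ell$ and
$h \defeq h_1 + \dotsb + h_\ell$. The rule refills $h_a$ positions of $B_a$. It
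draws from $r+h$ unused letters, of which $\mu_a - \nu_a + h_a$ lie in $A_a$. The
repaired word $z$ therefore satisfies $\phi(z) = y$ with probability
\[
  \frac{\prod_a \fall{(\mu_a - \nu_a + h_a)}{h_a}}{\fall{(r+h)}{h}}
  \geq \frac{\prod_a h_a!}{\rise{(R+1)}{h}} = h_1! \dotsm h_\ell!\; W_\ell(h).
\]
As $x^{(\ell)} = \tilde{x}$, the claim follows from \eqref{eq:repair}.

\emph{Step 3: $\Sigma_{a-1} \leq \Sigma_a$.} Group the terms of both sums
according to the restriction $w'$ of $w$ to the positions outside $B_a$. The same
words $w'$ occur in both sums. Fix one, and let
$H \defeq h_1 + \dotsb + h_{a-1}$. If $\nu_a \geq 1$ then $H \leq q-1 \leq N$, and
if $\nu_a = 0$ then $H = 0$. At most $H$ letters of $Z$ occur in $w'$, so we can
choose a set $Z' \subseteq Z$ of exactly $N-H$ letters that do not. Let $V$ be the
span of the letters in $A_a \cup Z'$, which has dimension $\mu_a + N - H$.

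The states $\ket{x^{(a-1)}}$ and $\ket{x^{(a)}}$ differ only in their $a$-th
factor. Let $\ket{\xi}$ be the product of the other factors, and let $\Pi$ be the
projector onto $\Sym^{\nu_a}(V)$ on the positions $B_a$. For an operator $\rho$ on
$\Sym^{\mu_a}(V)$, put
\[
  \Theta(\rho) \defeq \Pi\, \bra{w'}\, \Phi\bigl(\rho \x \proj{\xi}\bigr)\, \ket{w'}\, \Pi.
\]
This map is completely positive. All letters in $\xi$ and $w'$ are orthogonal to
$V$, so $\U(V)$ fixes both vectors and $\Theta$ is $\U(V)$-equivariant. Identify
$A_a$ with $[\mu_a]$, the letter $a$ becoming $1$.

Apart from the common factor $h_1! \dotsm h_{a-1}!$, the word $w'$ contributes
exactly $W_{a-1}(H)\,s(\Theta)$ to $\Sigma_{a-1}$. Its contribution to $\Sigma_a$
is $\Tr\bigl[G\, \bra{w'}\Phi(x^{(a)})\ket{w'}\bigr]$, where
\[
  G \defeq \sum_{u \in (A_a \cup Z)^{B_a}} h(u)!\; W_a(H + h(u))\, \proj{u}.
\]
The operator $G$ is positive semidefinite and diagonal, and it commutes with
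permutations of $B_a$. Hence it commutes with $\Pi$, and $G \succeq \Pi G \Pi$.
The contribution to $\Sigma_a$ is therefore at least
$\E_\Theta[h!\,W_a(H+h)]$, and the claim follows from \eqref{eq:step}.

Altogether,
$T_\Phi(y|x) \leq \Sigma_0 \leq \dotsb \leq \Sigma_\ell \leq T_\Psi(y|x)$. Since
$d \geq p$, every input of a task can be renamed into $[d]^p$. Applying the
inequality to an optimal $\Phi$ gives $F_d(f) \leq F_\infty(f)$ for every
selection task $f$.
\end{proof}

\subsection{Sharpness}

Let $1 \leq q < p$, and let $\mu \vdash p$ be a partition with exactly one part
equal to $q$. Let $f_\mu$ be the selection task whose inputs are the words with
letter multiplicities $\mu$, and whose only valid answer consists of the $q$
copies of the letter that occurs $q$ times. We write $\binom{p}{\mu}$ for the
multinomial coefficient.

\begin{theorem}\label{thm:sharp}
If $\len(\mu) \leq d \leq q(p-q)$, then
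\[
  F_d(f_\mu) \geq F_\infty(f_\mu) + \frac{q(p-q)+1-d}{\binom{p}{\mu}\binom{p}{q}(d+q-1)}
  > F_\infty(f_\mu).
\]
\end{theorem}

\begin{proof}
Let $\Psi$ be an optimal routing channel. We precede $\Psi$, and also the channel
$\Phi$ defined below, by a uniformly random permutation of the inputs. This does
not decrease the worst-case fidelity of $\Psi$. Both channels are then
effectively applied to the uniform mixture $\bar\rho$ of all rearrangements of an
input $x$. Say that the letter occurring $q$ times is $1$.

The state $\bar\rho$ commutes with the projector onto $\Sym^p(\C^d)$. Its component
in that subspace is $\binom{p}{\mu}^{-1}\proj{v}$, where $\ket{v}$ is the
normalized symmetrization of $\ket{x}$. Every $\psi(b_k)$ acts on $\ket{v}$ as a
scalar, so $\Psi$ acts on it as a partial trace and succeeds with probability
$1/\binom{p}{q}$.

The channel $\Phi$ first measures whether the state lies in $\Sym^p(\C^d)$. If it
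does not, $\Phi$ applies $\Psi$. If it does, $\Phi$ keeps $q-1$ qudits and applies
Werner's cloner \cite{Werner},
\[
  \rho \mapsto \frac{q}{d+q-1}\, \Pi_q (\rho \x I)\, \Pi_q,
\]
where $\Pi_q$ projects onto $\Sym^q(\C^d)$. This channel is unitary-equivariant.
On $\ket{v}$ it succeeds with probability
\[
  \frac{q}{\binom{p}{q-1}} \cdot \frac{q}{d+q-1}
  = \frac{1}{\binom{p}{q}} \cdot \frac{q(p-q+1)}{d+q-1}.
\]
Subtracting $1/\binom{p}{q}$ and multiplying by $\binom{p}{\mu}^{-1}$ gives the
stated gain.
\end{proof}

For $p \neq 2q$ we can take $\mu$ with the two parts $q$ and $p-q$, and for
$p = 2q \geq 4$ we can take $\mu = (q,q-1,1)$. So the late transition occurs even
if no input has more than three distinct letters. Combining the two theorems, we
get the following.

\begin{corollary}\label{cor:iff}
Let $1 \leq q \leq p$ and $d \geq p+q-1$. Then $F_d(f) = F_\infty(f)$ for all
$p \to q$ selection tasks $f$ if and only if $d > q(p-q)$. If $q \leq p-2$, then
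$q(p-q)+1$ is the least dimension from which on $F_d(f)$ is constant for all such
tasks.
\end{corollary}

\section{Tasks whose answers may require cloning}\label{sec:general}

We now consider arbitrary tasks in the sense of Definition~\ref{def:task},
including those with $q > p$. The number of extra copies that $f$ forces us to
make is
\[
  k(f) \defeq \max_{\text{inputs } x}\ \min_{y \in f(x)} \dfc(x,y).
\]
If $k(f) = 0$, every input has a valid answer that is a selection, although other
valid answers may involve cloning.

\begin{theorem}\label{thm:dichotomy}
For every task $f$ we have $F_d(f) = \Theta(d^{-k(f)})$ as $d \to \infty$. If
$k(f) = 0$, then $F_d(f) = F_\infty(f)$ for all $d \geq 4p^{q+2}$. Hence $F_d(f)$
is eventually constant if and only if $k(f) = 0$.
\end{theorem}

\begin{proof}
For the lower bound, choose a uniformly random partial matching between input and
output positions. Move the matched qudits accordingly, and put the maximally
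mixed state on the unmatched outputs. This channel outputs $y$ on input $x$ with
probability at least $c\,d^{-\dfc(x,y)}$, where $c > 0$ depends only on $p$
and~$q$.

For the upper bound, let $\Phi$ be unitary-equivariant and assume that
$e \defeq \lfloor (d-p)/p \rfloor$ is at least $q$. Split an input $x$ as in
Section~\ref{sec:repair}. Choose disjoint sets
$Z_1,\dotsc,Z_\ell \subseteq [d] \setminus [p]$ of size $e$, and let $V_a$ be the
span of $A_a \cup Z_a$. For $y \in f(x)$, restrict $\Phi$ to
$\bigotimes_a \Sym^{\mu_a}(V_a)$ and compress its output to
$\bigotimes_a \Sym^{\nu_a}(V_a)$. Here the $a$-th factors occupy the positions of
the letter $a$ in $x$ and in $y$, respectively. The resulting map is equivariant
for $\prod_a \U(V_a)$ and does not increase the trace. By Lemma~\ref{lem:sym}, it
equals $\sum_{\mathbf{m}} c_{y,\mathbf{m}} \bigotimes_a \Theta_{m_a}$ with
$c_{y,\mathbf{m}} \geq 0$ and $\sum_{\mathbf{m}} c_{y,\mathbf{m}} \leq 1$, and
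\begin{equation}\label{eq:levels}
  T_\Phi(y|x) = \sum_{\mathbf{m}} c_{y,\mathbf{m}} \prod_a s(\Theta_{m_a})
  \leq \sum_{\mathbf{m}} c_{y,\mathbf{m}}\, (q/e)^{m_1 + \dotsb + m_\ell}.
\end{equation}
Every $\mathbf{m}$ that occurs has $m_1 + \dotsb + m_\ell \geq \dfc(x,y)$, and
$|f(x)| \leq p^q$. Thus $F_d(f) \leq p^q (q/e)^{k(f)}$.

Now let $k(f) = 0$, so that $q \leq p$, and let $d \geq 4p^{q+2}$. Then
$e \geq q\,\fall{p}{q} + p + q$. Let $\Psi$ come from the repair rule that keeps
$w$ if $w \in \Inj$ and otherwise outputs a uniformly random element of $\Inj$.
Give a word $w$ the score $1$ if $w \in \Inj$ and $\phi(w) \in f(x)$, the score
$1/\fall{p}{q}$ if $w \notin \Inj$, and the score $0$ otherwise. Since $f(x)$
contains a selection, \eqref{eq:repair} shows that $\Psi$ succeeds on $x$ with
probability at least the expected score of $\Phi(\tilde{x})$.

The sets $\prod_i (A_{y_i} \cup Z_{y_i})$, for $y \in f(x)$, are disjoint. On each
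of them, the score is invariant under permuting positions that carry the same
letter of $y$. As in Step~3 above, we can therefore project onto the symmetric
subspaces and obtain
\[
  \sum_{y \in f(x)} T_\Psi(y|x) \geq \sum_{y \in f(x)} \sum_{\mathbf{m}} c_{y,\mathbf{m}}\, S_{y,\mathbf{m}},
\]
where $S_{y,\mathbf{m}}$ is the expected score of
$\bigotimes_a \Theta_{m_a}(\sigma_a)$. In view of \eqref{eq:levels}, it suffices to
show that $S_{y,\mathbf{0}} = 1$ and $S_{y,\mathbf{m}} \geq q/e$ for
$\mathbf{m} \neq \mathbf{0}$. The first claim follows from
Lemma~\ref{lem:sym}(b).

For the second, pick $a$ with $m_a \geq 1$, and consider the probability that
$\Theta_{m_a}$ outputs only letters of $A_a$. By Schur's lemma for the unitary
group of the span of $A_a$, it is the same for the inputs $\ket{\sigma_a}$ and
$\ket{a}^{\x\mu_a}$. On the latter input, all output letters equal $a$ with
probability $s(\Theta_{m_a}) \leq q/e$. Otherwise, by symmetry, the first letter
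different from $a$ is uniform among $\mu_a+e-1$ letters, so it lies in $A_a$ with
probability at most $p/e$. Hence a letter of $Z_a$ appears with probability at
least $1-(p+q)/e$, and
\[
  S_{y,\mathbf{m}} \geq \frac{1-(p+q)/e}{\fall{p}{q}} \geq \frac{q}{e}. \qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

Theorem~\ref{thm:main} moves a selection task from $\mathcal{A}^d_{p,q}$ to the
group algebra $\C\Sp$. We illustrate this for $q = 1$ and $p \geq 3$, where the
stable range is $d \geq p$.

\subsection{Finding the repeated letter}

Let $f_{\mathrm{rep}}$ be the task in which one letter of $x$ occurs twice, all
other letters occur once, and the repeated letter must be output.

For $\lambda \vdash p$, let $d_\lambda$ be the dimension of the corresponding
irreducible representation of $\Sp$. Let $c(\lambda)$ be the largest content $j-i$
of a removable cell $(i,j)$ of $\lambda$. Define
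\[
  \gamma_p \defeq \frac{1}{p-1} \sum_{\lambda \vdash p} \frac{d_\lambda^2}{p!}\, c(\lambda).
\]
The weights $d_\lambda^2/p!$ form the Plancherel measure, which is also the outcome
distribution of weak Schur sampling on distinct letters \cite{CHW}.

\begin{proposition}\label{prop:rep}
For all $d \geq p \geq 3$ we have $F_d(f_{\mathrm{rep}}) = \frac{2}{p}(1+\gamma_p)$.
Moreover, $\gamma_p \leq 1/2$, and $\gamma_p = (2+o(1))/\sqrt{p}$ as
$p \to \infty$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main} we only need to consider routing channels. Since we may
permute the inputs at random, it suffices to maximize the average success
probability over the $p!/2$ rearrangements of $(1,1,2,\dotsc,p-1)$. This average
equals
\[
  \frac{2}{p!} \sum_k \sum_{x' \colon x'_1 = 1} \bra{x'}\psi(b_k b_k^*)\ket{x'},
\]
where $x'$ ranges over those rearrangements that begin with $1$.

Let $\tr(b)$ be the coefficient of the identity in $b \in \C\Sp$. For each
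$j \geq 2$ there are $(p-2)!$ words $x'$ whose second $1$ is at position $j$. Each
of them has $\bra{x'}\psi(b)\ket{x'} = \tr\bigl(b\,(1 + (1\,j))\bigr)$. With
$J \defeq \sum_{j=2}^p (1\,j)$, the average becomes
\[
  \frac{2}{p} \Bigl(1 + \frac{1}{p-1} \sum_k \tr(b_k^* J b_k)\Bigr).
\]
The element $J$ is conjugate to the last Jucys--Murphy element. Its eigenvalues in
the representation $\lambda$ are thus the contents of the removable cells of
$\lambda$ \cite{OV}. Using $\tr = \sum_\lambda \frac{d_\lambda}{p!}\Tr_\lambda$ and
$\sum_k b_k^* b_k = 1$, we get $\sum_k \tr(b_k^* J b_k) \leq (p-1)\gamma_p$.
Equality holds for the Kraus operators $\ket{v_\lambda}\bra{i}$, where $\ket{i}$
runs over an orthonormal basis of the representation $\lambda$ and
$\ket{v_\lambda}$ is a unit eigenvector of $J$ with eigenvalue $c(\lambda)$.

We have $c(\lambda) \leq \lambda_1 - 1$ and $\lambda_1 + \len(\lambda) \leq p+1$.
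The Plancherel measure is invariant under transposition, so the mean of
$c(\lambda)$ is at most $(p-1)/2$ and $\gamma_p \leq 1/2$.

Finally, $c(\lambda) = \lambda_1 - i$, where $i$ is the number of rows of maximal
length. By the theorems of Logan--Shepp and Vershik--Kerov (see
\cite[Chapter~1]{Romik}), $\lambda_1/\sqrt{p} \to 2$ in probability, and
$\lambda_{\lceil \varepsilon\sqrt{p} \rceil}/\sqrt{p}$ converges in probability to
a constant below $2$ for every fixed $\varepsilon > 0$. Hence
$c(\lambda)/\sqrt{p} \to 2$ in probability. The means converge as well, because
$|c(\lambda)| \leq \max\{\lambda_1,\len(\lambda)\}$ and the union bound over
increasing subsequences gives $\Pr[\lambda_1 \geq t] \leq \binom{p}{t}/t!$.
\end{proof}

The optimal channel removes the top corner of the Young diagram. This is the same
rule as in the purity amplification protocol of \cite{QPA}.

\subsection{Quantum majority vote}

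Let $f_{\mathrm{maj}}$ be the task of outputting a most frequent letter, with no
promise on $x$. For $d = 2$ and odd $p$, its fidelity is $1/2 + \Theta(p^{-1/2})$
\cite{Majority}. For large alphabets we obtain the following.

\begin{corollary}\label{cor:majority}
For $d \geq p \geq 3$, the fidelity $F_d(f_{\mathrm{maj}})$ does not depend on $d$,
and
\[
  \frac{2}{p}\Bigl(1 + \frac{\gamma_p}{4}\Bigr) \leq F_d(f_{\mathrm{maj}}) \leq \frac{2}{p}(1+\gamma_p).
\]
In particular, $F_d(f_{\mathrm{maj}}) = 2/p + \Theta(p^{-3/2})$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}. The upper bound holds because
$f_{\mathrm{maj}}$ extends $f_{\mathrm{rep}}$. For the lower bound, apply the
optimal routing channel for $f_{\mathrm{rep}}$ with probability $1/4$, and output a
uniformly random input qudit otherwise. This always succeeds when all letters are
distinct. On inputs of $f_{\mathrm{rep}}$ it succeeds with probability
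$\frac{2}{p}(1+\gamma_p/4)$. On every other input at least three positions carry a
most frequent letter, so it succeeds with probability at least
$\frac{3}{4}\cdot\frac{3}{p} \geq \frac{2}{p}(1+\gamma_p/4)$.
\end{proof}

\begin{example}[$p = 3$]
The diagrams $(3)$, $(2,1)$, $(1,1,1)$ have Plancherel weights $1/6$, $4/6$, $1/6$
and $c(\lambda) = 2, 1, -2$. Hence $\gamma_3 = 1/3$. A routing channel never fails
when the three letters are all equal or all distinct, so the upper bound is
attained:
\[
  F_d(f_{\mathrm{maj}}) = \frac{2}{3}\Bigl(1 + \frac{1}{3}\Bigr) = \frac{8}{9}, \qquad d \geq 3.
\]
This explains the value found in \cite{GO}. For $p = 4$ and $p = 5$, the upper
bound is $11/16$ and $111/200$, respectively.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:sym}}\label{apx:sym}

Identify $\Sym^n(\C^D)$ with the homogeneous polynomials of degree $n$ in
$w_1,\dotsc,w_D$, with the inner product given by the standard complex Gaussian
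measure $\omega$. Multiplication by $w_i$ is then adjoint to
$\partial_i \defeq \partial/\partial w_i$. The polynomial
$k^n_z(w) \defeq (\bar{z} \cdot w)^n/n!$ satisfies $\langle k^n_z, F\rangle = F(z)$
for all $F$ of degree $n$. If $|z| = 1$, then $\sqrt{n!}\,k^n_z$ is the state
$\ket{\bar{z}}^{\x n}$.

\subsection*{The decomposition}

Let $P(z,\bar{z})$ be homogeneous of bidegree $(m, m+\mu-\nu)$, where
$\max\{0,\nu-\mu\} \leq m \leq \nu$. Let $K_P \defeq P(w,\partial)$, with all
derivatives acting first. This operator maps $\Sym^\mu$ to $\Sym^\nu$, and
\begin{equation}\label{eq:symbol}
  \langle k^\nu_z, K_P\, k^\mu_z\rangle = \frac{|z|^{2(\nu-m)}}{(\nu-m)!}\, P(z,\bar{z}).
\end{equation}
Taking $m = \nu$ and comparing dimensions, we see that
$K \mapsto \langle k^\nu_z, K k^\mu_z\rangle$ is an equivariant bijection from the
operators $\Sym^\mu \to \Sym^\nu$ onto the polynomials of bidegree $(\nu,\mu)$.

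The latter space is $\bigoplus_m |z|^{2(\nu-m)}\mathcal{P}_m$, where
$\mathcal{P}_m$ consists of the harmonic polynomials of bidegree $(m,m+\mu-\nu)$.
The non-zero spaces $\mathcal{P}_m$ are irreducible and pairwise non-isomorphic
\cite[Chapter~12]{Rudin}. For $D = 1$ only the first of them is non-zero. So the
space of operators is the multiplicity-free sum of the spaces
$\mathcal{K}_m \defeq \{K_P : P \in \mathcal{P}_m\}$.

Applying Schur's lemma to the Choi matrix, every equivariant completely positive
map is a non-negative combination of the maps
\[
  \Theta_m(\rho) \defeq \frac{\dim\Sym^\mu}{\dim\mathcal{K}_m} \sum_j K_j\, \rho\, K_j\ct,
\]
where the $K_j$ form a Hilbert--Schmidt orthonormal basis of $\mathcal{K}_m$. These
maps preserve the trace, again by Schur's lemma. An outer tensor product of
multiplicity-free representations is multiplicity-free, which gives the statement
for $\prod_a \U(D_a)$.

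\subsection*{Part (a)}

Fix a non-zero $P \in \mathcal{P}_m$, and let $\|P\|$ be its $L^2$ norm with respect
to the uniform probability measure on the unit sphere. In the definition of
$s(\Theta_m)$ we may replace $\ket{1}$ by any unit vector, and then average over
that vector. Since $\mathcal{K}_m$ is irreducible, every $K_j$ contributes the same
amount as $K_P/\|K_P\|_{\mathrm{HS}}$ would. By \eqref{eq:symbol},
\begin{equation}\label{eq:s}
  s(\Theta_m) = \frac{\rise{D}{\mu}}{\mu!} \cdot \frac{\nu!\,\mu!}{(\nu-m)!^2}
  \cdot \frac{\|P\|^2}{\|K_P\|^2_{\mathrm{HS}}}.
\end{equation}

Letting the derivatives in $P(w,\partial)$ act last changes the operator by terms
built from $(\sum_i \partial_{z_i}\partial_{\bar{z}_i})^j P$ with $j \geq 1$. These
vanish because $P$ is harmonic. Hence
$\langle G, K_P F\rangle = \int \bar{G} P F\, d\omega$, that is,
$K_P = \int P\, \ket{k^\nu_z}\bra{k^\mu_z}\, d\omega(z)$. Using \eqref{eq:symbol}
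and $\int |z|^{2n} d\omega = \rise{D}{n}$, we get
\[
  \|K_P\|^2_{\mathrm{HS}} = \int |P|^2\, \frac{|z|^{2(\nu-m)}}{(\nu-m)!}\, d\omega
  = \frac{\rise{D}{\mu+m}}{(\nu-m)!}\, \|P\|^2.
\]
Substituting this in \eqref{eq:s} gives
$s(\Theta_m) = \fall{\nu}{m}/\rise{(D+\mu)}{m}$.

\subsection*{Part (b)}

The state $\ket{\sigma}$ is the monomial $w_1 \dotsm w_\mu$. Every monomial of
$K_P\,\sigma$ is divisible by $\nu-m$ distinct variables among $w_1,\dotsc,w_\mu$.
So every word in its support has at most $m$ holes.

\subsection*{Part (c)}

Let $\Theta'$ be the equivariant channel whose Kraus operators are a common
multiple of $w_i\, \partial_{j_0} \dotsm \partial_{j_\Delta}$, for all
$i,j_0,\dotsc,j_\Delta \in [D]$. It discards $\Delta+1$ qudits and then applies the
Kraus operators $w_i/\sqrt{D+\nu-1}$. Its Kraus operators lie in
$\mathcal{K}_0 \oplus \mathcal{K}_1$, so $\Theta'$ is a convex combination of
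$\Theta_0$ and $\Theta_1$. We have $s(\Theta') = \nu/(D+\nu-1)$. On input $\sigma$,
there is no hole exactly when $i$ is one of the $\Delta+1$ discarded letters, which
has probability $(\Delta+1)/(D+\nu-1)$.

The channel $\Theta_0$ has $s(\Theta_0) = 1$ and never produces a hole. The ratio
between the probability of a hole and $1-s$ is therefore the same for $\Theta_1$
as for $\Theta'$, namely $(D+\nu-\Delta-2)/(D-1)$. By part~(a),
$1 - s(\Theta_1) = (D+\Delta)/(D+\mu)$. Thus
\[
  P_0 = 1 - \frac{(D+\nu-\Delta-2)(D+\Delta)}{(D-1)(D+\mu)}
  = \frac{(\Delta+1)(D-\nu+\Delta)}{(D-1)(D+\mu)}. \tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:comb}}\label{apx:comb}

We reduce the left-hand side to $1$ in $h$ steps. Before step $t$, where
$t = 0,\dotsc,h-1$, we hold integers $0 \leq m'_a \leq \nu'_a \leq \nu_a$ with
$\sum_a \nu'_a = q-t$ and $\sum_a m'_a = h-t$. Initially $m'_a = m_a$ and
$\nu'_a = \nu_a$. By averaging, there is an index $a = a_t$ with
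\[
  m'_a \geq 1 \qquad \text{and} \qquad \frac{\nu'_a}{m'_a} \leq \frac{q-t}{h-t}.
\]
Decrease both $m'_a$ and $\nu'_a$ by one. This divides the quantity
$\rise{(R+1)}{h-t} \prod_b \binom{\nu'_b}{m'_b}$ by
\[
  (R+h-t)\, \frac{\nu'_a}{m'_a} \leq q - t + R\, \frac{\nu'_a}{m'_a} \leq q - t + R\nu_a.
\]
The left-hand side of the lemma is therefore at most
$\prod_{t=0}^{h-1} (q - t + R\nu_{a_t})$, where each index $a$ occurs exactly $m_a$
times among $a_0,\dotsc,a_{h-1}$.

If $\alpha \geq \alpha'$ and $\beta \geq \beta'$, then
\[
  (\alpha+\beta')(\alpha'+\beta) - (\alpha+\beta)(\alpha'+\beta')
  = (\alpha-\alpha')(\beta-\beta') \geq 0.
\]
Since $q-t$ decreases with $t$ and $\nu_a$ is non-decreasing in $a$, sorting the
indices $a_t$ in non-decreasing order can only increase the product. After
sorting, the index $a$ occupies the steps $H_a \leq t < H_a + m_a$ and contributes
$\fall{(q - H_a + R\nu_a)}{m_a}$. \qed

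\end{document}
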